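# On Deep Networks of Definitive Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study layered networks of perceptrons, of arbitrary width, in which the individual units classify their inputs with a margin. If the depth is $L$ and every unit has margin $\gamma$, the best previous mistake bound is $\gamma^{-O(L)}$. We show that, for $L\ge2$, the sample complexity and the optimal mistake bound are in fact $L/\gamma^4$, up to logarithmic factors, until they level off at $e^{\Theta(1/\gamma^2)}$. We then determine how definitive the units have to be. Suppose only that the average of $(1/\text{margin})^p$ over each layer is at most $\gamma^{-p}$. The complexity is then at most linear in the depth if $p>2$, exponential if $p=2$, and doubly exponential if $p<2$. We find the exponent of $1/\gamma$ in each case. For $p>2$ and fixed $\gamma$, a single kernel perceptron learns networks of all depths and widths in polynomial time.

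## 1 Introduction

Auer *et al.* [5] trained committees of perceptrons by pushing each member towards a large margin. Anthony [2] supported this with a generalization error bound for any fixed Boolean function of $k$ such 'definitive' perceptrons, governed by $\sum_{i=1}^k1/\gamma_i^2$. That bound concerns a single layer, and it grows with the number of units. One would like to know whether margins at the individual units can take the place of size altogether, in networks of any depth.

The closest result is due to Daniely, Mehalel and Mossel [9]. For threshold networks of depth $L$ in which every unit has margin $\gamma$, they prune the network to obtain a mistake bound of $\gamma^{-O(L)}$, independent of the width and the input dimension. The lower bound they note is that for one perceptron, of order $1/\gamma^2$.

We close this exponential gap: the answer is $L/\gamma^4$, up to logarithmic factors, both for mistakes and for sample complexity. The upper bound allows some units in each layer to be indecisive, and this leads to our main result, Theorem 5.1, which locates the point at which depth becomes expensive. The critical quantity is Anthony's sum of inverse squared margins, averaged over a layer. A bound on this average permits exponential growth with depth, whereas a bound on any higher moment forces at most linear growth.

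There is much related work on networks with Lipschitz activations. The size-independent bounds of [6, 10] involve a product over the layers. Arora *et al.* [4] and Wei and Ma [18] avoid this product by assuming stability to perturbations at all layers, but their bounds involve quantities that can grow with the width in our setting. Magen and Shamir [13] give bounds of exponential type, with no explicit dependence on depth, for Lipschitz functions of a norm-bounded linear map.

## 2 Layered combinations of perceptrons

Inputs come from the Euclidean unit ball $X$ of $\mathbb R^n$, where $n$ is arbitrary. Labels are $\pm1$, and $\mathrm{sgn}(0)=1$. On a layer of $k$ units we use the normalized inner product $\langle w,a\rangle=\frac1k\sum_iw_ia_i$ and its norm, so that every vector of signs has norm $1$.

A *network* $h$ of depth $L$ has layers of arbitrary widths $k_1,\dots,k_L$, with $k_L=1$. Starting from $a_0(x)=x$, unit $j$ of layer $\ell$ computes
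$$u_{\ell,j}(x)=\langle w_{\ell,j},a_{\ell-1}(x)\rangle,\qquad a_{\ell,j}(x)=\mathrm{sgn}(u_{\ell,j}(x)),$$
where $\|w_{\ell,j}\|\le1$. The output is $h(x)=a_L(x)$. We call $|u_{\ell,j}(x)|$ the *margin* of the unit at $x$. For a weight vector of norm $1$ this is the usual Euclidean margin. As in [2], the thresholds are zero; bounded thresholds can be simulated by constant units, at the cost of a constant factor in the margins.

If $L=2$ and all the output weights are $1$, we have the parallel perceptron of [5]. The margin of the output unit is then the relative size of the majority.

## 3 Generalization error and mistake bounds

Let $P$ be a probability measure on $Z=X\times\{-1,1\}$, and let $\mathrm{er}_P(h)=P\{(x,b):h(x)\ne b\}$. We make the customary measurability assumptions. The following notion of margin tolerates a small proportion of indecisive units in each layer. Which units these are may depend on the input.

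**Definition 3.1** *Let $\Gamma=(\gamma_1,\dots,\gamma_L)\in(0,1]^L$ and put $\gamma_{L+1}=1$. A network has* margin $\Gamma$ at $x$ *if, for each $\ell\le L$, the proportion of units $j$ in layer $\ell$ with $|u_{\ell,j}(x)|<\gamma_\ell$ is at most $\gamma_{\ell+1}^2/400$. For a sample $s\in Z^m$, we let $\mathrm{er}^\Gamma_s(h)$ be the proportion of examples $(x,b)$ in $s$ for which $h(x)\neq b$ or $h$ does not have margin $\Gamma$ at $x$.*

For the output unit the condition simply says that $|u_L(x)|\ge\gamma_L$.

Given a depth and a margin condition, call a sequence of labelled examples *admissible* if some network of that depth produces the labels and satisfies the condition at every input in the sequence. We use two measures of complexity, in each case taking the supremum over $n$.

- The *VC-dimension* $V$ is the largest number of inputs all of whose labellings are admissible. Up to logarithmic factors, $V/\epsilon$ random examples are necessary and sufficient for learning to accuracy $\epsilon$ with constant confidence [1].
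- The *optimal mistake bound* $M$ is the smallest number of mistakes that a deterministic on-line learner can guarantee on admissible sequences.

By Littlestone's theorem [12], which also holds for partially defined classifiers [1], $M$ is the largest depth of a *shattered tree*. This is a complete binary tree, with inputs at its internal nodes and labels $\pm1$ on the two edges below each, in which every path from the root to a leaf is admissible. Clearly $V\le M$.

## 4 Bounds on error and on mistakes

We write $c$ and $C$ for positive constants, which may change from line to line. In this section they are absolute. Let $\gamma_{\min}=\min_\ell\gamma_\ell$ and, for a sufficiently large $C$, put
$$B_\Gamma(m)=C\,\ln^2\!\left(\frac{2m}{\gamma_{\min}}\right)\sum_{\ell=1}^{L}\frac1{\gamma_\ell^2\gamma_{\ell+1}^2}.$$

**Theorem 4.1** *Let $\Gamma\in(0,1]^L$ and $\delta\in(0,1)$. For any $P$, each of the following holds with $P^m$-probability at least $1-\delta$, simultaneously for all networks $h$ of depth $L$ and of any widths:*

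- $$\mathrm{er}_P(h)<\mathrm{er}_s^\Gamma(h)+\sqrt{\frac8m\left(B_\Gamma(2m)+\ln\frac2\delta\right)};$$
- *if $\mathrm{er}_s^\Gamma(h)=0$, then*
$$\mathrm{er}_P(h)<\frac2m\left(B_\Gamma(2m)+\log_2\frac2\delta\right).$$

The contributions of the layers are added rather than multiplied, and the bounds apply to the network itself rather than to a pruned version of it. The same quantity controls on-line learning.

**Theorem 4.2** *If a tree of depth $m$ is shattered with margin $\Gamma$, then $m\le B_\Gamma(m)$. In particular, if $\gamma_1=\dots=\gamma_L=\gamma\le1/2$, then*
$$M\le C\,\frac{L}{\gamma^4}\,\ln^2\frac L\gamma .$$

The learner behind Theorem 4.2 is not computationally efficient. The next result gives an explicit algorithm, with a guarantee that does not involve the depth at all.

**Theorem 4.3** *Let $d=\lceil C\gamma_1^{-2}\ln(2/\gamma_2)\rceil$. The perceptron algorithm with kernel*
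$$K(x,x')=\left(1-\frac{\angle(x,x')}{\pi}\right)^d$$
*makes at most $2^{d+2}$ mistakes on any sequence that is admissible with margin $\Gamma$.*

Each prediction needs at most $2^{d+2}$ kernel evaluations. So if every unit has margin $\gamma$, the time per example is $n\cdot e^{O(\gamma^{-2}\ln(1/\gamma))}$.

For statistical query algorithms this exponent is optimal, apart from the logarithm. We shall see that such networks, of depth $O(\ln(1/\gamma))$, compute every parity function of $q=\lfloor1/(100\gamma^2)\rfloor$ bits. Learning these requires $2^{\Omega(q)}$ queries or tolerance $2^{-\Omega(q)}$ [7].

## 5 How definitive must the units be?

To compare weaker and stronger requirements on the units, we summarize the margins in a layer by a single mean. For $1\le p\le\infty$, say that a network has *$p$-mean margin $\gamma$ at $x$* if
$$\left(\frac1{k_\ell}\sum_{j=1}^{k_\ell}\frac1{|u_{\ell,j}(x)|^{p}}\right)^{1/p}\le\frac1\gamma\qquad(\ell=1,\dots,L).\tag{1}$$
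For $p=\infty$ this means that every unit has margin at least $\gamma$, which is the setting of [9]. For $p=2$ it bounds the average of the quantities that are summed in [2]. Write $V_p(L,\gamma)$ and $M_p(L,\gamma)$ for the corresponding VC-dimension and optimal mistake bound.

**Theorem 5.1** *Fix $p\in[1,\infty]$, and let $\gamma>0$ be smaller than a suitable constant depending on $p$.*

1. *Suppose that $p>2$. Let $\alpha=4p/(p-2)$, with $\alpha=4$ if $p=\infty$. There are constants $c,C$, depending only on $p$, such that:*
   - *for every $L$,*
   $$M_p(L,\gamma)\le\min\left\{C\,\frac{L}{\gamma^{\alpha}}\ln^2\frac L\gamma,\ \ e^{C/\gamma^2}\right\};$$
   - *for every $L\ge C\ln(1/\gamma)$, and for every $L\ge2$ if $p=\infty$,*
   $$V_p(L,\gamma)\ge\min\left\{\frac{L}{\gamma^{\alpha}\ln^C(1/\gamma)},\ \ e^{c/\gamma^2}\right\}.$$

2. *Suppose that $p\le2$, and let $\sigma_L=\sum_{i=0}^{L-1}(2/p)^i$. For every $L$,*
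$$\left\lfloor\tfrac12(4\gamma)^{-2\sigma_L}\right\rfloor\le V_p(L,\gamma)\le M_p(L,\gamma)\le\gamma^{-2\sigma_L}\ln^{C}(1/\gamma),$$
*where $C$ depends only on $p$ and $L$.*

Thus the exponent of $1/\gamma$ stays bounded as the depth grows when $p>2$. It equals $2L$ when $p=2$, and it grows exponentially with $L$ when $p<2$. We have not determined the logarithmic factors, nor the exponent for finite $p>2$ at depths below $C\ln(1/\gamma)$.

The reason for the transition is as follows. By Markov's inequality, (1) implies that
$$\text{the proportion of units in a layer with margin less than }t\text{ is at most }(t/\gamma)^p.\tag{2}$$
A disturbance of norm less than $t$ in the input to a layer therefore causes one of norm at most $2(t/\gamma)^{p/2}$ in its output. When $p>2$, small disturbances are corrected. This correction also limits what a deep network can remember about its input, which is why the bounds level off.

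**Theorem 5.2** *Let $p>2$, and let $A$ be the set of inputs at which a given network has $p$-mean margin $\gamma$. For each $\ell\le L$, the set $A$ can be partitioned into at most $e^{C/\gamma^2}$ classes, on each of which $a_\ell$ has diameter at most $2^{1-\ell}$. Here $C$ depends only on $p$.*

For example, by repeating a single layer we see that a recurrent threshold network, of any size, has at most $e^{C/\gamma^2}$ fixed states at which all units have margin $\gamma$. The identity map on $\lfloor1/\gamma^2\rfloor$ units shows that this is the right order.

## 6 Proofs

### Two lemmas

**Lemma 6.1** *Suppose that $h$ has margin $\Gamma$ at $x$. If $x'\in\mathbb R^n$ satisfies $\|a_\ell(x')-a_\ell(x)\|<\gamma_{\ell+1}$ for some $\ell\le L$, then $h(x')=h(x)$.*

*Proof.* This is clear if $\ell=L$. Otherwise each $u_{\ell+1,j}$ changes by less than $\gamma_{\ell+1}$ between $x$ and $x'$, so only units with margin less than $\gamma_{\ell+1}$ can change sign. Hence $\|a_{\ell+1}(x')-a_{\ell+1}(x)\|\le\gamma_{\ell+2}/10$, and we continue by induction. ∎

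A *rule* reads inputs $x_1,\dots,x_m$ in order. At step $i$ it either announces a label or abstains, in a way that depends only on $x_1,\dots,x_i$.

**Lemma 6.2** *For each $m$ and $\Gamma$ there is a set of at most $2^{B_\Gamma(m)}$ rules with the following property. For every network $h$ of depth $L$ and all $x_1,\dots,x_m\in X$, some rule in the set never announces $-h(x_i)$ at step $i$, and announces $h(x_i)$ whenever $h$ has margin $\Gamma$ at $x_i$.*

*The same holds if $u_L$ is replaced by $u_L-\theta$ in the definitions of output and margin, for a fixed $\theta$.*

*Proof.* We sample units, as is done for voting classifiers in [17]; pruning is also the basis of [9]. The essential point is that all the retained units of a layer share one sample from the layer below. The first layer is handled by the on-line covering method of Zhang [19].

*Sampling.* Let $\lambda=\ln(2m/\gamma_{\min})$ and $d_L=1$. For $\ell<L$ let $d_\ell=\lceil C_0\lambda/\gamma_{\ell+1}^2\rceil$, where $C_0$ is a large absolute constant. We choose lists $J_\ell$ of $d_\ell$ units from layer $\ell$, with repetitions allowed, and a vector $W_j\in\mathbb Z^{d_\ell}$ for each entry $j$ of $J_{\ell+1}$. They will satisfy:

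(a) $\|W_j\|^2\le2$, in the normalized norm on $\mathbb R^{d_\ell}$;

(b) $|u_{\ell+1,j}(x_i)-\langle W_j,a_\ell(x_i)|_{J_\ell}\rangle|\le\gamma_{\ell+1}/4$ for all $i$;

(c) whenever $h$ has margin $\Gamma$ at $x_i$, at most a proportion $\gamma_{\ell+1}^2/200$ of $J_\ell$ has margin less than $\gamma_\ell$ at $x_i$.

We work downwards from $J_L$, which consists of the output unit. Suppose that $J_{\ell+1}$ has been chosen, and write $\gamma=\gamma_{\ell+1}$. In the weight vector of each $j\in J_{\ell+1}$, replace by zero the entries of absolute value greater than $8/\gamma$. This changes its inner product with any sign vector by at most $\gamma/8$.

Draw the entries of $J_\ell$ independently and uniformly. Obtain $W_j$ by rounding the corresponding truncated weights to adjacent integers, independently and without bias. The entries of $W_j$ have absolute value at most $9/\gamma$ and second moment at most $5/4$.

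For a given $i$ and $j$, Bernstein's inequality shows that (b) fails with probability at most $2e^{-cd_\ell\gamma^2}$. The multiplicative Chernoff bound gives the same estimate for (a), which concerns variables in $[0,81/\gamma^2]$ of mean at most $5/4$. It also gives it for (c), which concerns indicators of mean at most $\gamma^2/400$. The total failure probability is at most
$$6md_{\ell+1}e^{-cC_0\lambda}\le6C_0\lambda e^{2\lambda}e^{-cC_0\lambda}.$$
Since $\lambda\ge\ln2$, this is less than $1$ if $C_0$ is large enough. So the required choice exists.

*The first layer.* Let $w$ be the weight vector of a unit in $J_1$, and let $\eta=\gamma_1/4$. Start with $w'=0$. At step $i$, for as long as $|\langle w-w',x_i\rangle|>\eta$, add $\eta\,\mathrm{sgn}(\langle w-w',x_i\rangle)\,x_i$ to $w'$.

Each update decreases $\|w-w'\|^2$ by at least $\eta^2$, so there are at most $16/\gamma_1^2$ updates. There are at most $(2m+1)^{16/\gamma_1^2}$ possible records of their times and signs. From the record and $x_1,\dots,x_i$ one can compute $\langle w,x_i\rangle$ to within $\gamma_1/4$.

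*The rule.* A rule is specified by $d_1$ such records and by integer vectors $W_j$ satisfying (a). At step $i$ it computes the vector $v_1\in\mathbb R^{d_1}$ of first-layer estimates, and then
$$v_{\ell+1,j}=\langle W_j,\mathrm{sgn}(v_\ell)\rangle .$$
It announces $\mathrm{sgn}(v_L)$ if, for every $\ell\le L$, at most a proportion $\gamma_{\ell+1}^2/200$ of the entries of $v_\ell$ have absolute value at most $\gamma_\ell/2$. Otherwise it abstains.

A vector in $\mathbb Z^d$ satisfying (a) has sum of absolute values at most $2d$, so there are at most $2^d\binom{3d}d\le2^{4d}$ of them. The binary logarithm of the number of rules is therefore at most
$$\frac{16d_1}{\gamma_1^2}\log_2(2m+1)+4\sum_{\ell<L}d_\ell d_{\ell+1}\le B_\Gamma(m).$$

*Correctness.* Suppose either that $h$ has margin $\Gamma$ at $x_i$, or that the rule constructed from $h$ makes an announcement at step $i$. We claim that
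$$|v_{\ell,j}-u_{\ell,j}(x_i)|<\gamma_\ell/2\qquad\text{for all }\ell\text{ and all }j\in J_\ell.\tag{3}$$
This holds for $\ell=1$. If it holds for $\ell$, then $v_{\ell,j}$ and $u_{\ell,j}(x_i)$ can differ in sign only when both have absolute value less than $\gamma_\ell/2$. Under either supposition this happens for at most a proportion $\gamma_{\ell+1}^2/200$ of $J_\ell$. By (a), (b) and the Cauchy–Schwarz inequality, the error at layer $\ell+1$ is at most
$$\frac{\gamma_{\ell+1}}4+\sqrt2\cdot\frac{2\gamma_{\ell+1}}{\sqrt{200}}<\frac{\gamma_{\ell+1}}2 .$$
This proves (3).

If the rule makes an announcement, then $|v_L|>\gamma_L/2$, and by (3) the announcement is $h(x_i)$. If $h$ has margin $\Gamma$ at $x_i$, then (3) and (c) show that the rule does not abstain. For the last statement of the lemma, subtract $\theta$ from both $u_L$ and $v_L$. ∎

### Proof of Theorem 4.1

We use the standard symmetrization, as in [2, 3]. Let $\epsilon$ be the square-root term. Since $m\epsilon^2\ge2$, Chebyshev's inequality shows that the probability of failure is at most twice the probability that two independent samples $s,s'$ satisfy
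$$\mathrm{er}_{s'}(h)\ge\mathrm{er}^\Gamma_s(h)+\epsilon/2\quad\text{for some }h.$$
Here $\mathrm{er}_{s'}(h)$ is the proportion of $s'$ that $h$ misclassifies.

Fix the $2m$ examples $(x_i,b_i)$, and form $s,s'$ by exchanging the examples in positions $i$ and $m+i$ independently with probability $1/2$. Run each rule of Lemma 6.2 on the inputs in their original order. Let $\psi_i=0$ if it announces $b_i$ at step $i$, and $\psi_i=1$ otherwise.

For every $h$ there is a rule for which $\psi_i=1$ wherever $h$ errs, and $\psi_i=0$ wherever $h$ is correct with margin $\Gamma$. So the event above requires that, for some rule, the mean of $\psi$ on $s'$ exceeds its mean on $s$ by at least $\epsilon/2$. By Hoeffding's inequality this has probability at most $2^{B_\Gamma(2m)}e^{-\epsilon^2m/8}\le\delta/2$.

For the second statement, let $\epsilon$ be its right-hand side. We may assume that $B_\Gamma\ge4$, so $m\epsilon\ge8$ and symmetrization again costs a factor of $2$. Now some $\psi$ must vanish on $s$ and have at least $\epsilon m/2$ ones on $s'$. This has probability at most $2^{B_\Gamma(2m)}2^{-\epsilon m/2}=\delta/2$. ∎

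### Proof of Theorem 4.2

For each of the $2^m$ paths in a shattered tree, Lemma 6.2 provides a rule that announces all of its labels. Two paths cannot share a rule: at the node where they separate, the rule has read the same inputs but must announce different labels. Hence $2^m\le2^{B_\Gamma(m)}$. For equal margins this says that $m\le CL\gamma^{-4}\ln^2(2m/\gamma)$, which implies the stated bound. ∎

### Proof of Theorem 4.3

Inputs with margin $\Gamma$ are non-zero, and scaling them to unit length changes no output and decreases no margin. So assume that $\|x\|=1$.

We use a random hyperplane sketch, as in [8]. Let $G=(g_1,\dots,g_d)$ consist of independent standard Gaussian vectors in $\mathbb R^n$. Put
$$\xi_G(x)=(\mathrm{sgn}\langle g_r,x\rangle)_{r\le d},\qquad \hat x=\frac{\sqrt{\pi/2}}{d}\sum_{r=1}^d\xi_G(x)_r\,g_r .$$
If $\|w\|\le1$, then $\langle w,\hat x\rangle$ is an average of $d$ independent variables with mean $\langle w,x\rangle$ and bounded sub-Gaussian norm. So
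$$\Pr(|\langle w,\hat x-x\rangle|\ge\gamma_1)\le2e^{-cd\gamma_1^2}\le\gamma_2^2/1600 .$$

By Markov's inequality, with probability at least $3/4$ an error this large occurs in at most a proportion $\gamma_2^2/400$ of the first layer. If $h$ has margin $\Gamma$ at $x$, then in that event at most a proportion $\gamma_2^2/200$ of the first layer changes sign. Thus $\|a_1(\hat x)-a_1(x)\|<\gamma_2$, and $h(\hat x)=h(x)$ by Lemma 6.1.

Consider the Hilbert space of functions of $G$ and $\xi\in\{-1,1\}^d$, with inner product $\mathbb E_G\sum_\xi F(G,\xi)F'(G,\xi)$. Let $\Phi_x$ be the indicator of $\xi=\xi_G(x)$. Then $\langle\Phi_x,\Phi_{x'}\rangle=K(x,x')$. The function
$$F(G,\xi)=h\Big(\sum_r\xi_rg_r\Big)$$
has norm $2^{d/2}$, and we have just shown that $h(x)\langle F,\Phi_x\rangle\ge1/2$. The perceptron convergence theorem [14] gives at most $4\cdot2^d$ mistakes. ∎

### Proof of Theorem 5.2

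We use the dual Sudakov inequality ([15]; see also [11, Section 3.3]). Let $N$ be a seminorm on a finite-dimensional Euclidean space, and let $g$ be a standard Gaussian vector in that space. The inequality says that a Euclidean ball of radius $r$ can be partitioned into at most $\exp\big(C(r\,\mathbb EN(g)/\tau)^2\big)$ sets of $N$-diameter at most $\tau$.

Choose a finite $\nu$ such that $1/\kappa:=1/\nu+1/p<1/2$. We construct the partitions by successive refinement. For $\ell=0$ one class suffices.

Given the partition for layer $\ell$, take
$$N(y)=\Big(\frac1{k_{\ell+1}}\sum_j|\langle w_{\ell+1,j},y\rangle|^\nu\Big)^{1/\nu},\qquad\tau=\gamma\,4^{-(\ell+1)/\kappa}.$$
Each $\langle w_{\ell+1,j},g\rangle$ is a centred Gaussian of variance at most $1$, so $\mathbb EN(g)\le\sqrt\nu$. The image of a class under $a_\ell$ lies in a ball of radius $2^{1-\ell}$. We can therefore split each class into at most
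$$\exp\big(C\nu\gamma^{-2}4^{-\ell(1-2/\kappa)}\big)$$
parts, on each of which $a_\ell$ has $N$-diameter at most $\tau$.

Let $x,x'$ lie in one part. A unit of layer $\ell+1$ can change sign between them only if $|u(x)-u(x')|\ge|u(x)|$. So, by Hölder's inequality and (1),
$$\|a_{\ell+1}(x)-a_{\ell+1}(x')\|^2\le\frac4{k_{\ell+1}}\sum_j\left|\frac{u_{\ell+1,j}(x)-u_{\ell+1,j}(x')}{u_{\ell+1,j}(x)}\right|^\kappa\le4\Big(\frac\tau\gamma\Big)^\kappa=4^{-\ell}.$$
This is the required diameter. Since $\kappa>2$, the series $\sum_\ell4^{-\ell(1-2/\kappa)}$ converges, and the number of classes never exceeds $e^{C/\gamma^2}$. ∎

### Proof of Theorem 5.1: upper bounds for $p>2$

Let $\gamma_*=(\gamma^p/400)^{1/(p-2)}$, with $\gamma_*=\gamma$ if $p=\infty$. By (2), $p$-mean margin $\gamma$ implies margin $(t,\dots,t)$ for every $t\le\gamma_*$. Since $\gamma_*^{-4}\le C\gamma^{-\alpha}$, Theorem 4.2 gives the first bound.

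Let $\ell_0=\lceil\log_2(4/\gamma_*)\rceil$. If $L\le\ell_0$, the second bound follows from the first. Otherwise consider a path in a shattered tree of depth $m$, and a network $h$ that makes it admissible. Theorem 5.2, applied at layer $\ell_0$, divides the inputs on the path into at most $T=\lfloor e^{C/\gamma^2}\rfloor$ classes of diameter at most $\gamma_*/2$. By Lemma 6.1, inputs with different labels are at distance at least $\gamma_*$ in that layer. In particular, the label is constant on each class.

For each positive class choose a member $x^*$. Form the network consisting of the first $\ell_0$ layers of $h$, followed by the output unit
$$\langle a_{\ell_0}(x^*),a_{\ell_0}(x)\rangle-\Big(1-\frac{\gamma_*^2}4\Big)=\frac{\gamma_*^2}4-\frac12\|a_{\ell_0}(x^*)-a_{\ell_0}(x)\|^2 .$$
This network outputs $-1$ on every negative input of the path. On the class of $x^*$ it outputs $+1$, with margin $\Gamma'=(\gamma_*^2/8,\dots,\gamma_*^2/8)\in(0,1]^{\ell_0+1}$.

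Take a rule from Lemma 6.2 for each of these networks. The label at step $i$ is $+1$ exactly when one of the rules announces $+1$. So the path is determined by a set of at most $T$ rules, and
$$m\le T\,(B_{\Gamma'}(m)+1)\le T\gamma^{-C}\ln^2(2m).$$
Hence $m\le e^{C/\gamma^2}$. ∎

### Proof of Theorem 5.1: upper bound for $p\le2$

Sampling units does not give the exact exponent here. Instead we use sequential covers and chaining, following [16], together with the fact that only the indecisive units contribute at fine scales.

Let $U_\ell$ be the set of all functions $u_{\ell,j}$, from all networks. Each is regarded as defined only at those inputs where its network satisfies (1) in layers $1,\dots,\ell-1$.

For $t\in(0,1]$, the *$t$-dimension* of a non-empty $U\subseteq U_\ell$ is the largest depth of a complete binary tree, with a pair $(x,r)\in X\times\mathbb R$ at each internal node, that has the following property. Along every path, with nodes $(x_i,r_i)$ and edge labels $\varepsilon_i$, some $u\in U$ is defined at all the $x_i$ and satisfies $\varepsilon_i(u(x_i)-r_i)\ge t$. The empty set has dimension $-1$. Let $D_\ell(t)$ be the $t$-dimension of $U_\ell$.

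Put $\rho=2/p\geq1$, $\sigma_0=0$ and $E_\ell(t)=\gamma^{-2\sigma_{\ell-1}}t^{-2\rho^{\ell-1}}$. Then $E_{\ell+1}(t)=E_\ell(\gamma t^\rho)$. We show by induction that
$$D_\ell(t)\le E_\ell(t)\ln^{C}\frac1{\gamma t},\tag{4}$$
with $C$ depending on $p$ and $\ell$. This suffices, because $M_p(L,\gamma)\le D_L(\gamma)$ and $E_L(\gamma)=\gamma^{-2\sigma_L}$.

Choose a uniformly random path in such a tree of depth $m$, and let $u$ be the function belonging to it. Since $x_i$ and $r_i$ depend only on $\varepsilon_1,\dots,\varepsilon_{i-1}$,
$$mt\le\mathbb E\sum_i\varepsilon_iu(x_i).\tag{5}$$
For $\ell=1$ the right-hand side is at most $\mathbb E\|\sum_i\varepsilon_ix_i\|\le\sqrt m$, and (4) follows. Now assume (4) for $\ell$.

*Covers.* An *estimator* is like a rule, but outputs a real number at each step. We claim that for $\eta\le1$ there is a set of at most $(5m/\eta)^{D_\ell(\eta)}$ estimators with this property: whenever $u\in U_\ell$ is defined at $x_1,\dots,x_m$, one of them estimates every $u(x_i)$ with error less than $3\eta$.

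The estimator maintains a set $U$ containing $u$, initially $U_\ell$. At step $i$, for $r\in\eta\mathbb Z$, let $U^{r}$ consist of the members of $U$ whose value at $x_i$ lies in $[r,r+\eta)$. Call $r$ *full* if $U^r$ has the same $\eta$-dimension as $U$. Two full values differ by at most $2\eta$, since otherwise their trees could be joined to give a deeper one for $U$.

Let $r^*$ be the value for which $u\in U^{r^*}$. If $r^*$ is full, the estimator outputs the least full value. If not, the pair $(i,r^*)$ is included in its description, and it outputs $r^*$ and replaces $U$ by $U^{r^*}$. This happens at most $D_\ell(\eta)$ times, and there are at most $4m/\eta$ possible pairs. The claim follows. (On other input sequences, an estimator outputs $0$ whenever its instructions do not apply.)

*Chaining.* Consider (5) for $U_{\ell+1}$, so that $u=\langle w,a_\ell\rangle$. Let $\eta_k=2^{-k}$ for $0\le k\le K$, where $K$ is least such that $\eta_K\le\gamma(t/4)^\rho$.

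Apply the claim with $\eta=\eta_k/3$ to each unit of layer $\ell$. Let $a^k(i)$ be the vector of signs of the resulting estimates at step $i$, and let $a^{-1}(i)=0$. An estimated sign can be wrong only if the unit has margin less than $\eta_k$. So (2) gives $\|a^k(i)-a_\ell(x_i)\|\le2(\eta_k/\gamma)^{p/2}$. Consequently
$$\|a^K(i)-a_\ell(x_i)\|\le t/2,\qquad\|a^k(i)-a^{k-1}(i)\|\le6(\eta_k/\gamma)^{p/2}.\tag{6}$$

Each pair of estimators at levels $k$ and $k-1$ defines a sequence $y_i\in\{0,\pm1,\pm2\}$ of differences of signs, in which $y_i$ depends only on $\varepsilon_1,\dots,\varepsilon_{i-1}$. (For $k=0$ there is just one estimator, and $y_i$ is its sign.) Let $\Lambda_k$ be the maximum of $|\sum_i\varepsilon_iy_i|/(\sum_iy_i^2)^{1/2}$ over all these sequences, with $0/0=0$.

For each real $\theta$, the variable $\exp(\theta\sum_i\varepsilon_iy_i-\theta^2\sum_iy_i^2/2)$ has expectation at most $1$. Taking $\theta=\pm z/\sqrt N$ for each of the possible values $N=1,\dots,4m$ of $\sum_iy_i^2$, we see that a given ratio exceeds $z$ with probability at most $8me^{-z^2/2}$. A union bound gives
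$$(\mathbb E\Lambda_k)^2\le C\,(1+D_\ell(\eta_k/3))\ln(2m/\eta_K).$$

Applying the definition of $\Lambda_k$ to each unit separately, and using (6), we have
$$\Big\|\sum_i\varepsilon_i(a^k(i)-a^{k-1}(i))\Big\|\le6\Lambda_k\sqrt m\,(\eta_k/\gamma)^{p/2}.$$
Since $\|w\|\le1$, it follows from (5) and (6) that $mt/2\le6\sqrt m\sum_k(\eta_k/\gamma)^{p/2}\,\mathbb E\Lambda_k$. Therefore
$$m\le\frac{C(K+1)^2}{t^2}\ln\frac{2m}{\eta_K}\cdot\max_k\Big(\frac{\eta_k}\gamma\Big)^p\big(1+D_\ell(\eta_k/3)\big).$$

Because $p\le2$, the function $\eta^pE_\ell(\eta)$ is non-increasing. So, by (4), the maximum is at most
$$(\eta_K/\gamma)^pE_\ell(\eta_K)\ln^C\frac1{\gamma t}\le C\,t^2E_{\ell+1}(t)\ln^C\frac1{\gamma t}.$$
Hence $m\le E_{\ell+1}(t)\ln^C(1/\gamma t)\ln(2m)$, which gives (4) for $\ell+1$. ∎

### Proof of Theorem 5.1: lower bounds

Widths are unrestricted, so we may duplicate units. We describe a layer as a collection of *gates* with rational *masses* $\mu_i$ summing to $1$, where $\mu_i$ is the proportion of the layer taken up by copies of gate $i$.

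Suppose that a gate in the next layer computes the sign of $\sum_ic_ia_i$, and that $\sum_ic_i^2/\mu_i\le R^2$. Giving weight $c_i/(R\mu_i)$ to each copy of gate $i$ realizes it with margin
$$\Big|\sum_ic_ia_i\Big|\Big/R.\tag{7}$$
In the first two constructions, every hidden layer has a constant gate of mass at least $1/2$, which supplies constant terms.

By Minkowski's inequality, a layer satisfies (1) at $x$ if the following holds:

(∗) all its gates have margin at least $2\gamma$ at $x$, except possibly one, whose mass $\mu$ and margin $t$ satisfy $\mu^{1/p}/t\le1/(2\gamma)$.

**The case $p\le2$.** Assume $\gamma\le1/4$. Put $t_L=\gamma$ and $t_\ell=4\gamma\,t_{\ell+1}^{2/p}$. Then every $t_\ell$ is at most $1/4$, and $t_1\le(4\gamma)^{\sigma_L}$. Let $m=\lfloor1/(2t_1^2)\rfloor$, and take the inputs $(e_0+e_i)/\sqrt2$ for $1\le i\le m$, where the $e_i$ are orthonormal.

Each hidden layer $\ell$ has a constant gate and a signal gate of mass $\mu_\ell\in[t_{\ell+1}^2,2t_{\ell+1}^2]$. Given labels $b_i$, the first signal gate has weight vector $\sum_ib_ie_i/\sqrt m$, and produces the labels with margin at least $t_1$. Each later signal gate, including the output, copies its predecessor, with margin $\sqrt{\mu_{\ell-1}}\ge t_\ell$.

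Since $\mu_\ell^{1/p}/t_\ell\le1/(2\gamma)$, the hidden layers satisfy (∗). The output has margin at least $\gamma$. So $V_p(L,\gamma)\ge m$.

**The case $p>2$.** We build a read-only memory, with one page for every $O(\ln(1/\gamma))$ layers. Let $q=\lfloor1/(100\gamma^2)\rfloor$, and let $r$ be the largest odd integer such that
$$16\,r\,2^{r(1/2-1/p)}\le1/\gamma.\tag{8}$$
Then $r\le C\ln(1/\gamma)$ and $4^r\ge c\,(\gamma r)^{-\alpha}$.

The inputs are the vectors $(1,y,z,e)$, scaled to unit length. Here $y,z\in\{-1,1\}^r$ form an address and $e\in\{-1,1\}^q$ names a page. Besides the constant gate, a hidden layer contains up to five groups of gates:

- copies of the $2r$ address bits;
- copies of the $q$ page bits;
- gates that test the page;
- gates that look up a table;
- a single accumulator, initially $-1$.

Each group has mass $1/10$, shared equally among its gates, and the constant gate takes the rest. For small $\gamma$, the first layer can read each input coordinate with margin at least $2\gamma$. By (7), the same margin is available for copying a bit, and for an AND or OR of two literals from a group of at most $q$ gates. (In particular, a tree of such gates computes any parity of $q$ bits in depth $O(\ln q)$, as asserted in Section 4.)

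We now show how to look up an arbitrary table $f(y,z)\in\{-1,1\}$ in $r+2$ layers. For $I\subseteq\{1,\dots,r\}$, let $n_I(y)=\sum_{i\in I}(1-y_i)/2$. The first of these layers has the $r2^r$ table gates
$$\phi_{I,k}(y)=\mathrm{sgn}\big(n_I(y)-k+\tfrac12\big)\qquad(1\le k\le r).$$
We may take $R^2=7r^2$ in (7), so their margins are at least $1/(6r)\geq2\gamma$.

Since $r$ is odd, $\prod_{i\in I}y_i=\sum_k(-1)^k\phi_{I,k}(y)$. So for each $\beta\in\{-1,1\}^r$, Fourier expansion gives
$$f(y,\beta)=\sum_{I,k}(-1)^k\hat f_\beta(I)\,\phi_{I,k}(y),\qquad\sum_I\hat f_\beta(I)^2=1.\tag{9}$$

The remaining layers are indexed by $j=r,r-1,\dots,0$. Layer $j$ has a table gate $G_\beta$ for each $\beta\in\{-1,1\}^j$, which computes the sign of
$$H_\beta-2^{j/2}\sum_{i\le j}(1-\beta_iz_i).$$
For $j=r$, we take $H_\beta$ to be the linear form in (9). For $j<r$, we take $H_\beta=G_{(\beta,1)}+G_{(\beta,-1)}+1$.

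By downward induction on $j$, the displayed expression equals $f(y,z)$ if $\beta$ is a prefix of $z$, and is at most $-2^{j/2}$ otherwise. So the single gate with $j=0$ outputs $f(y,z)$.

To apply (7) to these gates, we bound $\sum_ic_i^2/\mu_i$. The table gates of the preceding layer contribute $10r^22^r$ if $j=r$, and $40\cdot2^j$ if $j<r$. The address bits contribute at most $20r^22^j$, and the constant gate at most $2r^22^j$. So we may take $R=8r2^{j/2}$.

The one gate addressed by $z$ therefore has margin at least $1/(8r2^{j/2})$, and its mass is at most $2^{-j}$. The others have margin at least $1/(8r)$. By (8), condition (∗) holds.

A *stage* for page $e^*$ looks up the table of that page and, in parallel, tests whether $e=e^*$ by a binary tree of AND gates. Whichever result is ready first is copied until the other arrives. If the results are $G$ and $G'$, the accumulator $A$ is then replaced by
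$$\mathrm{sgn}(2A+G+G'+1)=A\vee(G\wedge G'),$$
which has margin at least $1/8$. A stage occupies at most $C\ln(1/\gamma)$ layers.

If $L$ is at least a sufficiently large multiple of $\ln(1/\gamma)$, there is room for $T\ge\min\{cL/\ln(1/\gamma),\,2^q\}$ stages with distinct pages. The remaining layers copy the accumulator to the output. Every labelling of the $T4^r$ inputs on these pages is then admissible, which gives the stated bound.

**The case $p=\infty$ at small depth.** It remains to treat $2\le L\le C\ln(1/\gamma)$. It is enough to show that $V_\infty(2,\gamma)\ge c\gamma^{-4}/\ln^6(1/\gamma)$, since further layers can copy the output.

Now let $r$ be the largest odd integer with $4r^{3/2}2^{r/2}\le1/\gamma$. Take the $4^r$ inputs $e_\beta\otimes(1,y)/\sqrt{r+1}$, where $\beta,y\in\{-1,1\}^r$ and the $e_\beta$ are orthonormal. Let $f(y,\beta)$ be any labelling of them.

The coefficients in (9) are rational, and their absolute values sum to at most the integer $Q=r2^{(r+1)/2}$. So for each $\beta$, the function $f(\cdot,\beta)/Q$ is the average of a finite list of functions $\pm\phi_{I,k}$. By repeating entries, we can give all these lists the same length.

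Let the $j$th hidden unit act, on the block belonging to $\beta$, as the $j$th function in the list for $\beta$. Before normalization its weight vector has squared norm at most $2r^22^r$, and its inner product with each input has absolute value at least $1/(2\sqrt{r+1})$. Its margin is therefore at least $1/(4r^{3/2}2^{r/2})\ge\gamma$. The majority of the hidden units equals $f$, with margin $1/Q\ge\gamma$. Hence $V_\infty(2,\gamma)\ge4^r$, as required. ∎

## References

[1] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*, 2021.

[2] M. Anthony. *On Boolean Combinations of Definitive Classifiers*. CDAM Research Report LSE-CDAM-2003-22, London School of Economics, 2003.

[3] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[4] S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. In *Proceedings of ICML*, 2018.

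[5] P. Auer, H. Burgsteiner and W. Maass. A learning rule for very simple universal approximators consisting of a single layer of perceptrons. *Neural Networks*, 21, 2008: 786–795.

[6] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44, 1998: 525–536.

[7] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proceedings of STOC*, 1994.

[8] M. Charikar. Similarity estimation techniques from rounding algorithms. In *Proceedings of STOC*, 2002.

[9] A. Daniely, I. Mehalel and E. Mossel. Online learning of neural networks. arXiv:2505.09167, 2025.

[10] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. In *Proceedings of COLT*, 2018.

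[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988: 285–318.

[13] R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

[14] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, 1962.

[15] A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, 97, 1986: 637–642.

[16] A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161, 2015: 111–153.

[17] R. E. Schapire, Y. Freund, P. L. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26, 1998: 1651–1686.

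[18] C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.

[19] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002: 527–550.
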